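# What the Robust Convex Restriction Measures: Near-Optimal Chance Constraints for AC Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**—Uncertain loads and renewables force operators to keep a margin from the limits of the grid. The robust convex restriction of Lee, Turitsyn, Molzahn, and Roald certifies such a margin as the radius of an ellipsoid on which AC power flow remains feasible. We ask what quantity this radius approximates. It is not the true robust radius, which can be larger by a factor of order $\sqrt d$ when the uncertainty has dimension $d$. It instead tracks the largest Gaussian noise level that satisfies a joint chance constraint. On every network, a certified radius of $O(\sqrt{\log(n/\varepsilon)})$ standard deviations keeps the violation probability below $\varepsilon$, where $n$ is the number of buses. Our main results are converses for the restriction written in branch coordinates. It determines the true chance-constrained margin within a factor $O(\sqrt{\log(n/\varepsilon)})$ on lossy radial feeders with forward nominal flows, and this order is sharp. On meshed lossless networks, the factor is polynomial in the number of generators and a condition number of the base point, but only polylogarithmic in the network size and the spread of the susceptances.

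## I. Introduction

An optimal power flow (OPF) solution is computed from a forecast and then exposed to forecast errors. Robust formulations demand feasibility for every error in a set. Chance-constrained formulations demand it with probability $1-\varepsilon$. With the nonlinear AC equations, either demand includes the existence of a power flow solution.

The robust convex restriction [1] guarantees feasibility on an ellipsoid, and its link to probability in [1] is the mass of that ellipsoid. This link does not explain how well the method performs. On the 118-bus system, [1] observes 99% feasibility at a radius of three standard deviations (reading the stated 1% noise level as a standard deviation). With 99 uncertain loads, that ellipsoid has mass below $10^{-30}$. The relation between radius and violation probability is left open in [1]. We ask a two-sided question: *which margin of the true AC system does the certified radius approximate?*

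### A. Literature Review

*1) Chance-Constrained OPF:* Tractable formulations usually use the DC model [2] or linearize the effect of the uncertainty [3], so their guarantees do not transfer to the AC equations. Scenario methods [4] rely on sampling, and polynomial approximations [5] rely on semidefinite hierarchies. For a linear constraint, ellipsoidal robustness gives a dimension-free tail bound [6]. Related bounds hold for tractable approximations of robust conic constraints [7]. Our Theorem 1 carries this idea over to implicit nonlinear equations.

*2) Convex Restriction:* Self-mapping boxes were developed in [8], [9] and made robust in [1]. Branch coordinates appear in [8], [10], [11], and explicit solvability conditions in [12], [13]. These conditions are sufficient, and their conservatism is assessed numerically or in special cases. We know of no earlier bound on the gap between a convex restriction and the true AC chance constraint.

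### B. Contribution

1. We show that the restriction of [1], unchanged, enforces a joint chance constraint at a radius independent of the dimension of the uncertainty. This part is short. Robust feasibility alone has no such consequence.
2. We prove converses on radial and on meshed networks: if the true AC system satisfies the chance constraint, then the restriction in branch coordinates certifies a comparable radius. Both results hold at loaded base points and for every covariance.
3. We give examples showing that the factors $\sqrt{\log(n/\varepsilon)}$ and $\sqrt d$ are attained, that branch coordinates are needed, and that the dependence on the number of generators cannot be removed.

Section II recalls the restriction, and Section III compares three margins. Sections IV and V treat radial and meshed networks. Section VI contains the examples, and Section VII concludes. Longer proofs are in the Appendix.

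## II. System Model and Preliminaries

### A. Notation and Uncertainty

Absolute values, squares, and inequalities of vectors and matrices are entrywise. We write $K^+=\max\{K,0\}$ and $K^-=\min\{K,0\}$. The standard normal tail is $\bar\Phi$, and $C$ denotes absolute constants.

The uncertain injections are $w=w^0+\Sigma^{1/2}\omega$ with $\omega\in\mathbb R^d$, where $\Sigma^{1/2}$ is any matrix with $d$ columns. For a fixed dispatch, let $\mathcal F\subseteq\mathbb R^d$ be the set of $\omega$ for which the AC equations have a solution within the operational limits. We assume $0\in\mathcal F$.

### B. Robust Convex Restriction

Choose a base point with nonsingular Jacobian, coordinates $z$ that are linear in the deviation of the state, and basis functions. The power flow equations then take the form

$$z=A\omega+Kg(z),\tag{1}$$

where $g$ collects the residuals of the basis functions and any dispatch offset. Within the limits, each residual lies between a concave and a convex envelope.

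**Definition 1.** A vector $\xi\ge0$ is *certified* if there are a box $[\underline z,\overline z]$ and vectors $\underline g\le\overline g$ bounding the envelopes on it such that

$$K^+\overline g+K^-\underline g+\xi\le\overline z,\qquad K^+\underline g+K^-\overline g-\xi\ge\underline z,\tag{2}$$

and the box satisfies the convex inequalities that enforce the operational limits. The set of certified vectors is $\mathcal D$.

In [1], the reactive generation limits also contain a term linear in $\omega$. We append these terms as rows of $A$, with corresponding entries of $\xi$. Let $N$ be the total number of rows and $\sigma_i=\|A_i\|_2$. For the model of [1] with $n$ buses and $m$ lines, $N=n+m+1$. The robust convex restriction with radius $\gamma$ is exactly the condition $\gamma\sigma\in\mathcal D$.

We use two properties.

- **(P1)** $\mathcal D$ is convex, and $0\le\xi'\le\xi\in\mathcal D$ implies $\xi'\in\mathcal D$.
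- **(P2)** If $|A\omega|\le\xi\in\mathcal D$, then $\omega\in\mathcal F$.

The first holds because Definition 1 is jointly convex in all its variables and monotone in $\xi$. The second is the argument of [1, Thms. 1 and 2]. By (2), the right side of (1) maps the states in the box into the box, so Brouwer's theorem gives a solution there.

## III. Certified, Robust, and Chance-Constrained Margins

**Definition 2.** With $\omega$ standard Gaussian in the last line, set

$$\begin{aligned}
\gamma_{\rm cert}&=\sup\{\gamma:\gamma\sigma\in\mathcal D\},\\
\gamma_{\rm rob}&=\sup\{\gamma:\|\omega\|_2\le\gamma\Rightarrow\omega\in\mathcal F\},\\
\gamma_\varepsilon&=\sup\{s\ge 0:\Pr[s\omega\in\mathcal F]\ge1-\varepsilon\}.
\end{aligned}$$

The last two margins belong to the true AC system. The guarantee of [1] is $\gamma_{\rm cert}\le\gamma_{\rm rob}$.

### A. From the Certificate to a Probability

**Theorem 1.** (Joint Chance Constraint) On any network, if $\gamma\sigma\in\mathcal D$ and $\omega$ is standard Gaussian, then $\Pr[s\omega\notin\mathcal F]\le2N\bar\Phi(\gamma/s)$ for all $s>0$.

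*Proof.* By (P2), a violation requires $s|A_i\omega|>\gamma\sigma_i$ for some $i$. Each of these $N$ events has probability at most $2\bar\Phi(\gamma/s)$. ∎

The bound covers solvability and all limits jointly. For the 118-bus system, $N=305$, so 4.2 standard deviations guarantee 99% feasibility. An ellipsoid of mass 99% in 99 dimensions needs 11.6.

### B. From a Probability to the Certificate

The converse rests on comparing each scenario with its mirror image.

**Definition 3.** A restriction is *$\Lambda$-complete* if $|A\omega|/\Lambda\in\mathcal D$ whenever both $\omega$ and $-\omega$ lie in $\mathcal F$.

**Theorem 2.** (Comparison of Margins) For a $\Lambda$-complete restriction and $0<\varepsilon\le0.1$,

$$\frac{\gamma_{\rm cert}}{\sqrt{2\ln(N/\varepsilon)}}\le\gamma_\varepsilon\le2\Lambda\,\gamma_{\rm cert},\tag{3}$$

$$\gamma_{\rm cert}\le\gamma_{\rm rob}\le\Lambda\sqrt{\pi d/2}\;\gamma_{\rm cert}.\tag{4}$$

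The proof, in Appendix A, averages the boxes of individual scenarios into one box. It remains to establish completeness. From here on, the base point is the nominal solution of the dispatch under study, marked by a superscript $0$.

## IV. Completeness on Radial Networks

### A. Branch Flow Formulation

Consider a tree whose root has fixed voltage and whose other buses are PQ buses. Line $k$ joins bus $k$ to its parent $\pi(k)$. Its impedance $\zeta_k$ has nonnegative real and imaginary parts. Let $U_k$ be the squared voltage, $S_k$ the sending-end power, $\ell_k$ the squared current, and $s_k$ the net load. The exact AC equations are [14]

$$S_k=s_k+\zeta_k\ell_k+\sum_{\pi(j)=k}S_j,\qquad U_k=U_{\pi(k)}-2\operatorname{Re}(\bar\zeta_kS_k)+|\zeta_k|^2\ell_k,\tag{5}$$

together with $\ell_k=|S_k|^2/U_{\pi(k)}$. The limits are $0<U_k^{\min}\le U_k\le U_k^{\max}$ and $\ell_k\le\ell_k^{\max}$.

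Solving (5) gives $S=\hat S(\omega)+M_S\ell$ and $U=\hat U(\omega)-M_U\ell$, where $\hat S$ and $\hat U$ are affine. The matrices $\operatorname{Re}M_S$, $\operatorname{Im}M_S$, and $M_U$ are nonnegative.

Put $\kappa_k=S_k^0/U^0_{\pi(k)}$ and $y_k=S_k-\kappa_kU_{\pi(k)}$. With $\delta$ denoting deviations from the base point, the remaining equation is exactly

$$\delta\ell_k=2\operatorname{Re}(\bar\kappa_k\,\delta S_k)-|\kappa_k|^2\delta U_{\pi(k)}+g_k,\qquad g_k=\frac{|y_k|^2}{U_{\pi(k)}}.\tag{6}$$

After substitution, the right side is $H\delta\ell+g$ plus a linear function of $\omega$, for a constant matrix $H$. We call the base point *voltage stable* if $H$ has spectral radius less than one.

The restriction uses the coordinates $z=(\operatorname{Re}y,\operatorname{Im}y,-\delta U,\delta\ell)$ and the envelopes $0\le g_k\le|y_k|^2/U^{\min}_{\pi(k)}$. It has $O(n)$ convex quadratic constraints, and $N\le4n$.

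### B. Completeness Condition

**Theorem 3.** (Radial Networks) Suppose the base point is feasible and voltage stable, with $\operatorname{Re}S^0\ge0$, $\operatorname{Im}S^0\ge0$, and $U_k^0<U_k^{\max}$ at the PQ buses. Then the restriction is $\Lambda$-complete with

$$\Lambda=\max_{k\text{ PQ}}\ \max\left\{\frac{5U_k^{\max}}{U_k^{\min}},\ \frac{U_k^0-U_k^{\min}}{U_k^{\max}-U_k^0}\right\}.$$

The proof is in Appendix B. Only the nominal flows must point away from the root. The realized flows may reverse.

For a $\pm5\%$ voltage band, $\Lambda<6.2$ unless some $U_k^0$ lies in the top sixth of its range. The constant does not depend on the tree, the impedances, or the covariance. It also does not deteriorate near voltage collapse, a lower voltage limit, or a current limit.

## V. Completeness on Meshed Networks

Theorem 3 uses the fact that $K\ge0$. On a meshed network $K$ has both signs, and (2) discards cancellations that the true system enjoys. We show that the voltage limits bound how much is lost.

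### A. Basis Function Formulation

Consider a connected lossless network without shunts or parallel lines. It has susceptances $B=\operatorname{diag}(b)$ with $b>0$, incidence matrix $E$, and Laplacian $L=EBE^T$. There are $n_{\rm g}\ge1$ generator buses with fixed voltage magnitudes, and the rest are PQ buses. When $n_{\rm g}=1$, a network with a common R/X ratio reduces to this case by rotating all complex injections.

For a line $e=\{k,j\}$ with angle difference $\varphi_e$, take the basis functions

$$f_e=\sqrt{U_kU_j}\sin\varphi_e,\qquad\ell_e=U_k+U_j-2\sqrt{U_kU_j}\cos\varphi_e.$$

The exact AC equations are

$$EBf=p,\qquad LU+|E|B\ell=2q\quad\text{at PQ buses}.\tag{7}$$

Here $p$ includes the distributed slack, and $p,q$ are affine in $\omega$. The limits are intervals for $U_k$ inside $[1/2,2]$ and for $\varphi_e$ inside $[-1,1]$. The generator values of $U$ also lie in $[1/2,2]$.

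The coordinates are $z=(X,Y,\Theta)$, where $X=U-U^0$, $Y=E^TX$, and $\Theta=\varphi-\varphi^0$. Thus $N\le n+2m$. Put

$$y^0=\sqrt{\ell^0},\qquad\bar X_e=|X_k|+|X_j|,\qquad\rho_e(z)=|Y_e|+|\Theta_e|+y_e^0\bar X_e.$$

Appendix C shows that, within the limits and for an absolute constant $C_0$, the residuals satisfy

$$|g_{\ell,e}|\le C_0\rho_e^2,\qquad|g_{f,e}|\le C_0(\bar X_e+|\Theta_e|)\rho_e.\tag{8}$$

The restriction has a parameter $\eta>0$. It requires $\bar X_e+|\Theta_e|\le\eta$ on the box and uses the envelopes $\pm C_0\rho_e^2$ and $\pm C_0\eta\rho_e$. We write $K=[K_\ell\ \ K_f]$.

### B. Completeness Condition

Let $G\ge0$ be the inverse of the PQ block of $L$, padded with zeros. For a vector $y$ on the lines, let $\mu_y=|E|By^2$. By (7), $G\mu_{\sqrt\ell}$ is the drop in $U$ caused by reactive line losses. Let $Z=\partial U/\partial q$ be the voltage sensitivity at the base point, with $p$ fixed.

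**Definition 4.** For $\beta\ge2$, the base point is *$\beta$-conditioned* if

1. it is at distance at least $1/\beta$ from every limit;
2. $\|G\mu_{y^0}\|_\infty\le\beta$;
3. $\||Z|\mu\|_\infty\le\beta\|G\mu\|_\infty$ for all $\mu\ge0$.

Condition 2 is automatic when all PQ buses consume reactive power. Condition 3 is a voltage stability margin. At no load with equal setpoints, $Z=2G$.

**Theorem 4.** (Meshed Networks) Let the base point be $\beta$-conditioned and let $\lambda=\ln(2n\,b_{\max}/b_{\min})$. For a value of $\eta$ depending only on $\beta n_{\rm g}\lambda$, the restriction is $\Lambda$-complete with $\Lambda\le(\beta n_{\rm g}\lambda)^C$.

We write $\lesssim$ for an inequality that holds up to a factor $(\beta n_{\rm g}\lambda)^C$. The proof measures line quantities in a norm suited to reactive losses. With $\mathcal E(\psi)=\psi^TL\psi$, define

$$\|y\|_*^2=\max\left\{\|y\|_\infty^2,\ \sup_\psi\frac{\sum_k\mu_y(k)\psi_k^2}{\mathcal E(\psi)}\right\},\qquad\|z\|=\|X\|_\infty+\|Y\|_*+\|\Theta\|_*.$$

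The supremum is over nonzero $\psi$ that vanish at the generators. Both norms are monotone in the absolute values of the entries. The first is a discrete form-boundedness norm in the sense of Maz'ya and Verbitsky [15]. Its use for a quadratic fixed-point equation is modeled on Koch and Tataru [16].

**Lemma 1.** For every $y\ge0$,
$$\big\||K_\ell|y^2\big\|\lesssim\|y\|_*^2,\qquad\big\||K_f|y\big\|\lesssim\|y\|_*.$$

Thus $K$ remains bounded after all its signs are discarded. Lemma 1 and Theorem 4 are proved in Appendices D–F.

## VI. Illustrative Examples

All examples are lossless and have a no-load base point. Voltage magnitudes are limited to $[0.9,1.1]$ and angles to $[-1,1]$, with no other limits. Subtracting the inequalities in (2) gives

$$\overline z-\underline z\ge2\xi+|K|(\overline g-\underline g).\tag{9}$$

### A. The Robust Margin Is Missed by a Factor $\sqrt d$

Join the source to a hub and the hub to $2d$ leaves, all by unit reactances. The leaves have active loads $\pm\omega_1,\dots,\pm\omega_d$.

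Let $v$ be the hub voltage. A leaf with load $p$ draws reactive power $Q$ from the hub, where $Qv^2=p^2+Q^2$, and its squared voltage is $v^2-Q$. The balance at the hub is $\sum Q=v(1-v)$.

Feasibility forces $v\le1$ and $2\|\omega\|_2^2\le\sum Q\le0.09$. Hence $\mathcal F$ lies in the ball of radius $0.22$.

Conversely, let $\|\omega\|_2\le0.1$. For $v\in[0.95,1]$, the smaller root satisfies $Q\le1.2p^2$, so $\sum Q\le0.024<0.95\cdot0.05$. The intermediate value theorem gives a solution, and it is within the limits. Hence $\gamma_{\rm rob}\ge0.1$.

The feasible set is therefore a ball up to a constant factor. Robust feasibility at $o(\sqrt d)$ standard deviations is thus compatible with a violation probability tending to one.

In the coordinates of [1], Section IV, or Section V, every row of $A$ has at most one nonzero entry. Applying (P2) to $\omega=\gamma\mathbf 1$ gives $\gamma_{\rm cert}\le0.22/\sqrt d$. Since $\gamma_\varepsilon$ has order $1/\sqrt d$ for fixed $\varepsilon$, the upper bounds in (3) and (4) are both attained up to constants.

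No choice of coordinates or envelopes repairs this loss. Theorem 1 gives $\gamma_{\rm cert}=O(\sqrt{\ln(10N)/d})$ for every restriction of the form (2).

### B. The Logarithm Is Necessary

Join the source to $n$ leaves by unit reactances, with reactive load $\omega_i$ at leaf $i$. The restriction decouples over the leaves, so $\gamma_{\rm cert}$ is bounded below independently of $n$. Since $\mathcal F\subseteq[-C,C]^n$, we have $\gamma_\varepsilon=O(1/\sqrt{\ln(n/\varepsilon)})$. This matches the lower bound in (3).

### C. Branch Coordinates Are Necessary

Take a path of $n$ lines of reactance $1/n$, with one reactive load $\omega$ at its end. Then $\mathcal F$ contains a neighborhood of zero that is independent of $n$.

In the basis of [1], the voltage $v_k$ has $\sigma_k=k/n$. The residual of $v_k^2$ therefore varies by at least $(\gamma k/n)^2$ on the box. For $k<n$, it enters the row of $v_n$ with a coefficient of magnitude $2k$. By (9), $0.2\ge\gamma^2(n-1)^2/2$.

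So $\gamma_{\rm cert}=O(1/n)$ in that basis, whatever the envelopes. Theorems 2 and 3 give a constant radius on the same feeder.

### D. The Number of Generators Matters

Take a cycle of $n_{\rm g}=4k$ generators with unit voltages and unit susceptances. Transfer $2\omega$ between two opposite buses. Join the midpoints of the two resulting paths by a chord of susceptance $1/k$. By symmetry, the chord carries no flow and $\mathcal F\supseteq[-\sin1,\sin1]$.

The sine residual of each cycle line varies by at least $2(\gamma-\sin\gamma)$ on the box. It enters the row of the chord with a coefficient of magnitude $1/4$. By (9), $k(\gamma-\sin\gamma)\le1$, so $\gamma_{\rm cert}=O(n_{\rm g}^{-1/3})$. A power of $n_{\rm g}$ is therefore unavoidable in Theorem 4.

## VII. Conclusion

One box that serves every scenario protects a polytope much larger than the ellipsoid it was built for. This can cost a factor $\sqrt d$ as a robust method, but it yields a joint chance constraint on every network. In branch coordinates, the restriction is also near-optimal for that constraint on the two classes studied here.

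The converse results have limits. They concern the margin of a given dispatch, not the global optimality of the sequential algorithm in [1]. Theorem 4 omits generator capacity and apparent power limits, and its exponent is not optimized. Meshed networks with unequal R/X ratios, and the best power of $n_{\rm g}$, remain open.

## Appendix

### A. Proof of Theorem 2

The lower bound in (3) follows from Theorem 1 and $\bar\Phi(t)\le\frac12e^{-t^2/2}$. The lower bound in (4) follows from (P2).

Suppose $\Pr[s\omega\in\mathcal F]\ge0.9$. By symmetry, the event $\mathcal S$ that both $s\omega$ and $-s\omega$ lie in $\mathcal F$ has probability at least $0.8$. On $\mathcal S$ we have $s|A\omega|/\Lambda\in\mathcal D$. By convexity,

$$\frac s\Lambda\,\mathbb E\big[\,|A\omega|\;\big|\;\mathcal S\,\big]\in\mathcal D.$$

Let $\chi$ be standard normal. Among events of probability at least $0.8$, the conditional mean of $|\chi|$ is smallest on $\{|\chi|\le t\}$ with $t=\bar\Phi^{-1}(0.1)$. There it equals $\sqrt{2/\pi}\,(1-e^{-t^2/2})/0.8>1/2$. Hence $\mathbb E[\,|A\omega|\mid\mathcal S\,]\ge\sigma/2$, and (P1) gives $\gamma_{\rm cert}\ge s/(2\Lambda)$.

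For (4), average over the sphere of radius $\gamma<\gamma_{\rm rob}$ instead. On that sphere, $\mathbb E|A_i\omega|\ge\gamma\sigma_i\sqrt{2/(\pi d)}$. ∎

### B. Proof of Theorem 3

Each $\kappa_k$ lies in the closed first quadrant. Hence $H\ge0$ by (6), and $(I-H)^{-1}=\sum_jH^j\ge0$. The signs of $M_S$ and $M_U$, together with $y_k=\delta S_k+\kappa_k(-\delta U_{\pi(k)})$, now give $K\ge0$.

Let $z^\pm$ be feasible states for $\pm\omega$, with residuals $g^\pm\ge0$. Put $a=A\omega$ and $c=1/\Lambda$, so that $z^\pm=\pm a+Kg^\pm$. Define

$$\xi=c|a|,\qquad\underline g=0,\qquad\overline g=c(g^++g^-),\qquad\underline z=-\xi,\qquad\overline z=\xi+K\overline g.$$

Then (2) holds with equality, $|\underline z|\le\overline z$, and $\overline z=c(|a|+z^++z^-)$.

Fix a coordinate $i$. By symmetry, assume $a_i\ge0$. Since $K\ge0$, we have $a_i\le z_i^+$, and so

$$0\le\overline z_i\le c(2z_i^++z_i^-),\qquad\overline z_i^{\,2}\le5c^2\big((z_i^+)^2+(z_i^-)^2\big).\tag{10}$$

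*Envelopes.* Apply (10) to the two components of $y_k$. Everywhere on the box,

$$|y_k|^2\le5c^2\big(|y_k^+|^2+|y_k^-|^2\big)\le5c^2U^{\max}_{\pi(k)}(g_k^++g_k^-)\le U^{\min}_{\pi(k)}\,\overline g_k.$$

At the root, both voltage limits are taken equal to the fixed value.

*Upper limits.* Any upper limit $z_i^{\max}$ is nonnegative and bounds $z_i^\pm$. By (10), $\overline z_i\le3cz_i^{\max}\le z_i^{\max}$.

*Lower limits.* Only the coordinates $z_i=-\delta U_k$ have one. For these,

$$\xi_i\le cz_i^+\le c(U_k^0-U_k^{\min})\le U_k^{\max}-U_k^0.$$

Thus $\xi\in\mathcal D$. ∎

### C. Residual Bounds on Meshed Networks

With $D=U_k-U_j$, write $\ell_e=D^2F_1+\varphi^2F_2$ and $f_e=\varphi F_3$, where

$$F_1=\frac1{(\sqrt{U_k}+\sqrt{U_j})^2},\qquad F_2=2\sqrt{U_kU_j}\,\frac{1-\cos\varphi}{\varphi^2},\qquad F_3=\sqrt{U_kU_j}\,\frac{\sin\varphi}\varphi.$$

These functions are smooth and positive on $[1/2,2]^2\times[-1,1]$. In particular, $\sqrt{\ell_e}$ and $|D|+|\varphi|$ agree up to constants.

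The linearizations at the base point therefore have the form

$$f'_e(z)=a_e(\Theta+RX)_e,\qquad|(RX)_e|\le Cy_e^0\bar X_e,\qquad|\ell'_e(z)|\le Cy_e^0\rho_e(z),\tag{11}$$

where $a_e=\sqrt{U_k^0U_j^0}\cos\varphi_e^0\in[1/4,2]$. The bounds hold coefficient by coefficient.

On the segment from the base point to a feasible state, $|D|\le Cy_e^0+|Y_e|$ and $|\varphi|\le Cy_e^0+|\Theta_e|$. Along it, the $i$th derivatives of $F_1,F_2,F_3$ are $O((\bar X_e+|\Theta_e|)^i)$ for $i=1,2$. The quantities $y_e^0$, $\bar X_e$, and $\Theta_e$ are bounded, so

$$(|D|+|\varphi|)(\bar X_e+|\Theta_e|)\le C\rho_e.$$

By the product rule, the second derivatives of $\ell_e$ and $f_e$ along the segment are $O(\rho_e^2)$ and $O((\bar X_e+|\Theta_e|)\rho_e)$. Taylor's theorem gives (8).

### D. Three Lemmas on Electrical Networks

Currents in this subsection flow in the linear network with conductances $b$.

**Lemma 2.** We have $\|y\|_*^2\le\max\{\|y\|_\infty^2,\|G\mu_y\|_\infty\}$. Conversely, if $\|y\|_*\le1$, then

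1. $\|G\mu_y\|_\infty\lesssim1$;
2. $\sum_e|i_e||y_e|\lesssim1$ for the unit current $i$ between any two buses.

*Proof.* The supremum in the definition of $\|y\|_*$ is the spectral radius of $G\operatorname{diag}(\mu_y)$. This is at most its largest row sum, which proves the first claim.

For the converse, let $h$ be the potential of a unit current, either between two buses or from a PQ bus to the grounded generators. Write $\nabla_eh=h_k-h_j$. The interval $[\min h,\max h]$ has length at most $n/b_{\min}$, and the total current across almost every level in it is one. So for any function $u\ge0$,

$$\sum_eb_e|\nabla_eh|\,\Big|\int_{h_j}^{h_k}u\Big|=\int_{\min h}^{\max h}u.\tag{12}$$

Let $D(t)$ be the distance from $t$ to the set of values of $h$ at the generators. Put $\tau=1/\sum_eb_e$ and

$$J=\int_{\min h}^{\max h}\frac{dt}{D(t)+\tau}\le2n_{\rm g}\ln\Big(1+\frac n{\tau b_{\min}}\Big)\lesssim1.$$

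The function $\psi=\sqrt{D(h)+\tau}-\sqrt\tau$ vanishes at the generators. Cauchy–Schwarz on each line and (12) give $\mathcal E(\psi)\le J/4$. Since $D(h)\le2\psi^2+\tau$,

$$\sum_k\mu_y(k)D(h_k)\le J/2+2.\tag{13}$$

When $h$ is a column of $G$, we have $D(h)=h$. This proves claim 1.

For claim 2, let $V=\sum_eb_e|\nabla_eh||y_e|$ and $c_e=D(h_k)+D(h_j)+|\nabla_eh|+\tau$. Between $h_j$ and $h_k$ we have $D(t)+\tau\le c_e$. Hence (12) gives $\sum_eb_e|\nabla_eh|^2/c_e\le J$.

By (13) and $\|y\|_\infty\le1$, we also have $\sum_eb_ec_ey_e^2\le J/2+3+V$. Cauchy–Schwarz yields $V^2\le J(J/2+3+V)$, so $V\lesssim1$. ∎

In the next lemma and in Appendix E, bus and line quantities may take values in $\mathbb R^m$. For such a value, $|\cdot|$ denotes the $1$-norm.

**Lemma 3.** Let $F_k\in\mathbb R^m$ satisfy $|F_k|\le M$ at all buses. Then for every real $\psi$,

$$\sum_eb_e(\psi_k^2+\psi_j^2)|F_k-F_j|^2\lesssim M^2\mathcal E(\psi)+M\sum_k\psi_k^2\,|(LF)_k|.$$

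*Proof.* This is Caccioppoli's argument in a uniformly convex norm. Let $\alpha=1+1/\ln(3m)$, so that $\|x\|_\alpha\le\|x\|_1\le3\|x\|_\alpha$.

For $1<\alpha\le2$, the function $\frac12\|x\|_\alpha^2$ is $(\alpha-1)$-strongly convex with respect to $\|\cdot\|_\alpha$ [17]. Its gradient $J_k$ at $F_k$ has dual norm at most $M$, and

$$\langle J_k-J_j,F_k-F_j\rangle\ge(\alpha-1)\|F_k-F_j\|_\alpha^2.$$

Summation by parts gives

$$\sum_k\psi_k^2\langle J_k,(LF)_k\rangle=\frac12\sum_eb_e\big\langle(\psi_k^2+\psi_j^2)(J_k-J_j)+(\psi_k^2-\psi_j^2)(J_k+J_j),\,F_k-F_j\big\rangle.$$

Let $W=\sum_eb_e(\psi_k^2+\psi_j^2)\|F_k-F_j\|_\alpha^2$. Applying Cauchy–Schwarz to the second term,

$$\frac{\alpha-1}2W\le M\sqrt{2W\mathcal E(\psi)}+M\sum_k\psi_k^2|(LF)_k|.$$

Solving for $W$ proves the claim, since $1/(\alpha-1)\le C\lambda$. ∎

Let $T=E^TL^\dagger EB$ be the transfer current matrix. The localization theorem of Schild, Rao, and Srivastava [18] states that, on every weighted graph with $n$ vertices, $B^{1/2}|T|B^{-1/2}$ has spectral norm $O(\log^2n)$. We extend this bound to the norm $\|\cdot\|_*$.

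**Lemma 4.** For every $y\ge0$, we have $\big\||T|y\big\|_*\lesssim\|y\|_*$.

*Proof.* Assume $\|y\|_*\le1$. Each row of $T$ is a unit current, so $\||T|y\|_\infty\lesssim1$ by Lemma 2.

It suffices to test against $\psi\ge0$ vanishing at the generators. For $t\in\{2^i:i\in\mathbb Z\}$, let

$$\psi^t=\min\{\max\{\psi-t/2,0\},\,t/2\}.$$

Then $\psi^2\le16\sum_t(\psi^t)^2$ and $\sum_t\mathcal E(\psi^t)\le\mathcal E(\psi)$. For each $t$, split $y=y'+y''$, where $y'$ keeps the lines that have an endpoint with $\psi>t/2$.

*Near lines.* By [18],

$$\sum_k\mu_{|T|y'}(k)(\psi_k^t)^2\le t^2\sum_eb_e(|T|y')_e^2\lesssim t^2\sum_eb_e(y_e')^2.$$

A line contributes only when $t<2\max\{\psi_k,\psi_j\}$. The right sides therefore sum over $t$ to at most $C\sum_k\mu_y(k)\psi_k^2\le C\mathcal E(\psi)$.

*Far lines.* Let $i^k$ be the unit current from bus $k$ to a fixed reference bus, and put $F_k=(y_e''\,i_e^k)_e\in\mathbb R^m$. Then $|F_k-F_j|=(|T|y'')_e$ for $e=\{k,j\}$, and $|F_k|\lesssim1$ by Lemma 2.

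Moreover, $LF$ is supported on the endpoints of lines with $y_e''\ne0$, where $\psi^t=0$. Lemma 3 gives

$$\sum_k\mu_{|T|y''}(k)(\psi_k^t)^2\lesssim\mathcal E(\psi^t).$$

Since $\mu_{|T|y}\le2\mu_{|T|y'}+2\mu_{|T|y''}$, summing over $t$ finishes the proof. ∎

### E. Proof of Lemma 1

By definition, $z=K_\ell s+K_ft$ is the state deviation that solves

$$EB(f'(z)+t)=0,\qquad LX+|E|B(\ell'(z)+s)=0\quad\text{at PQ buses}.\tag{14}$$

Assume $\|y\|_*\le1$. Allow sources $s_e,t_e\in\mathbb R^m$ with $|s_e|\le y_e^2$ and $|t_e|\le y_e$, and solve (14) componentwise. We show that $\big\||z|\big\|\lesssim1$.

This implies the lemma by homogeneity. If $t=0$ and $s_e$ is $y_e^2$ times the $e$th unit vector, then $|z|=|K_\ell|y^2$. The case of $K_f$ is analogous.

Lemma 2 and Definition 4 give $\|y^0\|_*\lesssim1$. Let $\tilde T$ be the transfer current matrix for the weights $a_eb_e$. These weights change $\|\cdot\|_*$ only by a constant factor, so Lemma 4 applies to $\tilde T$. Since $\Theta$ lies in the range of $E^T$, the first equation of (14) gives

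$$\Theta=\Theta'+\Theta'',\qquad\Theta'=-\tilde TRX,\qquad\Theta''=-\tilde T(t/a).$$

Hence $\big\||\Theta''|\big\|_*\lesssim1$.

*Voltages.* The pair $(X,\Theta')$ solves the linearized power flow equations with no active injection. By (11), its reactive injection $q$ satisfies $|q|\le C\mu_{\tilde y}$, where $\tilde y=y+y^0+|\Theta''|$. So $X=Zq$. Definition 4 and Lemma 2 give

$$\max_k|X_k|\le C\beta\|G\mu_{\tilde y}\|_\infty\lesssim1.$$

*Angles.* Now $|RX|\lesssim y^0$, so Lemma 4 gives $\big\||\Theta|\big\|_*\lesssim1$.

*Voltage differences.* Clearly $|Y_e|\lesssim1$. For $\psi$ vanishing at the generators, let $W=\sum_k\mu_{|Y|}(k)\psi_k^2$. The second equation of (14), the bounds (11), and Cauchy–Schwarz give

$$\sum_k\psi_k^2|(LX)_k|\le\sum_eb_e(\psi_k^2+\psi_j^2)\big(Cy_e^0\rho_e(z)+y_e^2\big)\lesssim\sqrt{W\mathcal E(\psi)}+\mathcal E(\psi).$$

Lemma 3 with $F=X$ yields $W\lesssim\mathcal E(\psi)+\sqrt{W\mathcal E(\psi)}$. Thus $W\lesssim\mathcal E(\psi)$, and $\big\||Y|\big\|_*\lesssim1$. ∎

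### F. Proof of Theorem 4

Since $\|y^0\|_*\lesssim1$, we have $\|\rho(z)\|_*\lesssim\|z\|$ for all $z$.

*Mirror scenarios bound the linear response.* Let $z^\pm$ be feasible states for $\pm\omega$, and put $y^\pm=\sqrt{\ell^\pm}$. Add the reactive equations (7) for the two scenarios and subtract twice the base equation. The injections cancel, leaving

$$G\mu_{y^+}+G\mu_{y^-}=2G\mu_{y^0}-X^+-X^-\le(2\beta+3)\mathbf 1.$$

Both terms on the left are nonnegative, so $\|y^+\|_*\lesssim1$ by Lemma 2. By Appendix C, $|Y^+|+|\Theta^+|\le C(y^++y^0)$. Hence $\|z^+\|\lesssim1$.

Now $A\omega=z^+-Kg(z^+)$, and $\bar X_e+|\Theta_e|\le5$ within the limits. So (8) and Lemma 1 give $\|A\omega\|\lesssim1$.

*A small linear response is certified.* For $\xi,r\ge0$, define the monotone map

$$\mathcal M(r)=\xi+C_0|K_\ell|\rho(r)^2+C_0\eta|K_f|\rho(r).$$

By Lemma 1 and the previous step, there is $P=(\beta n_{\rm g}\lambda)^C\ge\beta$ such that

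$$\|A\omega\|\le P,\qquad\|\mathcal M(r)\|\le\|\xi\|+P\big(\|r\|^2+\eta\|r\|\big).$$

Take $\eta=1/(4P)$ and $\xi=|A\omega|/(16P^2)$, so that $\|\xi\|\le\eta/4$. If $\|r\|\le\eta/2$, then

$$\|\mathcal M(r)\|\le\eta/4+3\eta/16\le\eta/2.$$

The iterates of $\mathcal M$ from zero therefore increase to a fixed point $r$ with $\|r\|\le\eta/2$.

The box $[-r,r]$ satisfies (2) with $\overline g=-\underline g=(C_0\rho(r)^2,\,C_0\eta\rho(r))$. On this box, $\bar X_e+|\Theta_e|\le2\|r\|\le\eta\le1/\beta$. So the envelopes are valid and the limits hold. Thus $\xi\in\mathcal D$, and $\Lambda=16P^2$. ∎
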